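# Asymptotically Optimal Simultaneous Bounds for Aggregated Effects of Independent Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how tight lower confidence bounds can be when they must hold for the summed effect of every subset of $m$ independent tests. The answer is an expected shortfall: each reported test is credited with the lower tail of a posterior distribution, cut at the fraction of similar-looking tests that were reported.

For Gaussian tests with unit variance, a linear program gives bounds that are valid for all effect vectors. For any effect distribution on $[-\log m,\log m]$ and subsets of at least polylogarithmic size, these bounds are nearly unimprovable. Per test, they match to within $O(1/\log m)$ what any valid procedure can report for a random subset with the same histogram shape and a polylogarithmically smaller size.

For bounded effects with an unknown bound, we determine the optimal worst-case slack at every subset size $k\le m/2$. At $k=m^{1-\beta}$, its order per test is $(\log m/\log\log m)^\beta$ for $0<\beta\le1/2$ and $\sqrt{\log m}$ for $\beta>1/2$. Maximum-statistic calibration pays $\sqrt{\log m}$ throughout.

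Finally, for typical subsets of size proportional to $m$, we find the exact first-order optimum in every compact, weakly continuous model. This includes unknown variances and fixed per-test sample sizes.

## 1. Introduction

An analyst who has run many experiments often wants to choose a group of them after seeing the results and report its total effect. Xu et al. (2026) protect such reports with SubsetMaxT, which subtracts a calibrated multiple of the standard error from the observed sum. By maximizing the normalized subset sum exactly, they obtain a smaller multiplier than Scheffé or Bonferroni.

Their calibration is exact for bounds of that form. It leaves open how tight a simultaneous bound of *any* form can be. The question matters most for many weak effects, where the correction can exceed the total being estimated. Indeed, many lower bounds in their dense-signal experiments are negative.

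A large collection of tests carries information that a fixed critical value ignores. The histogram of the estimates constrains the distribution of the effects. That distribution determines, approximately, which effects occur among the tests with any given observed value. Suppose an analyst reports one tenth of those tests. At worst, they are the tenth with the smallest effects. We turn this observation into a frequentist bound and show that, on typical subsets, essentially nothing more can be extracted.

**Contributions.**

1. For unit-variance Gaussian tests, we construct bounds with finite-sample coverage for all subsets and all effects, using one linear program per reported subset (Section 3).
2. We prove achievability and converse bounds for every effect distribution on $[-\log m,\log m]$. They differ by a polylogarithmic factor in one radius and by a small additive error (Section 4).
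3. For bounded effects, we find the optimal order of the slack at every size $k\le m/2$, and the optimal worst-case distance to an oracle that knows the effect distribution. SubsetMaxT loses an unbounded factor when $m^{1/2-o(1)}\le k=o(m)$ (Section 5).
4. We identify the first-order optimum for linear-size subsets in compact models, with no normal approximation (Section 6).

The optimality results are asymptotic, and our constants are not tuned for practice. The converses address families determined by cardinality, including the family of all subsets. A small structured family may admit tighter bounds.

## 2. Related Work

Scheffé's method, PoSI (Berk et al., 2013) and SubsetMaxT use corrections that do not depend on the effects. Methods for a specified selection rule can adapt to the effects (Zrnic & Fithian, 2024; Neufeld et al., 2026), but they do not protect other subsets. Bounds on true discoveries do protect all subsets (Genovese & Wasserman, 2006; Goeman & Solari, 2011), and the admissible ones are closed testing procedures (Goeman et al., 2021). Section 6 also identifies their first-order optimum in compact models.

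Adaptive confidence balls are the closest predecessors (Li, 1989; Beran & Dümbgen, 1998; Carpentier, 2013). Projecting a ball gives subset bounds, but its radius cannot reflect where the reported tests lie in the histogram. Adaptation fails in the supremum norm (Low, 1997). Our transition at $\sqrt m$ parallels the one in sparse detection (Donoho & Jin, 2004).

Several ingredients are borrowed. Optimizing over effect distributions compatible with the data is the $F$-localization idea of Ignatiadis & Wager (2022), who cover functionals of a prior rather than realized subset sums. Worst-case trimming appears in partial identification (Horowitz & Manski, 1995; Lee, 2009), and Hellinger moduli in Donoho & Liu (1991). Our rate calculations use Hermite polynomials and moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2020). To our knowledge, the characterization of optimal subset bounds and the rates in Theorem 5.1 are new.

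## 3. Simultaneous Inference by Expected Shortfall

Until Section 6, we observe independent $X_i\sim N(\theta_i,1)$, $i\le m$. Write $\theta(S)=\sum_{i\in S}\theta_i$, and let $G_\theta$ be the empirical distribution of the effects. A possibly randomized procedure $L'$ is *valid at level $\alpha$* if

$$\mathbb P_\theta\{L'(S)\le\theta(S)\text{ for all }S\}\ge1-\alpha\qquad\text{for every }\theta\in\mathbb R^m.$$

A procedure for a restricted family is included by setting $L'=-\infty$ elsewhere. We call $\theta(S)-L'(S)$ the *slack*. The symbol $\mathbb P_G$ means that the effects are drawn independently from $G$.

Put $\ell=\log m$, $T=4\sqrt\ell$ and $h=\ell^{-3}$. Divide the line into cells $I_y=[y,y+h)$, $y\in h\mathbb Z$, and define the histograms

$$N_y=\#\{i:X_i\in I_y\},\qquad K_y(S)=\#\{i\in S:X_i\in I_y\}.$$

For $\theta\sim F$ and $X\mid\theta\sim N(\theta,1)$, let $p_F$ be the density of $X$. Set $P_F(y)=\mathbb P(X\in I_y)$ and $P_F(y,a)=\mathbb P(X\in I_y,\theta\le a)$. For a finitely supported vector $K\ge0$, the *shortfall* is

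$$\Psi(F,K)=\sum_y\left[K_y(y+T)-\int_{y-T}^{y+T}\min\{K_y,\,mP_F(y,a)\}\,da\right].\tag{1}$$

When $K_y\le mP_F(y)$, the summand is $K_y$ times the mean of the lowest fraction $K_y/(mP_F(y))$ of the posterior in cell $y$, with effects clipped to $[y-T,y+T]$.

### 3.1. The Linear Program

**Algorithm 1** Shortfall bound

**input** Observations $X$ and a subset $S$.

1. Let $\Theta$ consist of the points of $m^{-2}\mathbb Z$ within $T$ of some observation.
2. Call a distribution $F$ on $\Theta$ *plausible* if $\big|\sqrt{mP_F(y)}-\sqrt{N_y}\big|\le T$ for every $y$.
3. If none is plausible, output $-\infty$. Otherwise output

$$L(S)=\min_{F\text{ plausible}}\sum_y\left[K_y(S)(y+T)-\int_{y-T}^{y+T}\min\{K_y(S),\,(1+\ell^{-2})mP_F(y,a)+32\ell^3\}\,da\right].$$

The constraints are linear in $F$, and they hold automatically for cells farther than $2T$ from the data. The integrands are step functions of $a$, and the objective is convex and piecewise linear in $F$. Step 3 is therefore a linear program of polynomial size.

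**Proposition 3.1** (Coverage). *For $m\ge4$ and every $\theta\in\mathbb R^m$, with probability at least $1-1/m$ the program is feasible and $L(S)\le\theta(S)$ for all $S$.*

The proof is in Appendix A. Since $L$ spends only $1/m$ of the error budget, one can report the larger of $L(S)$ and the SubsetMaxT bound at level $\alpha-1/m$.

## 4. Instance Optimality

No procedure can reliably distinguish effect distributions whose marginals are very close. Let $H^2(F,G)=\int(\sqrt{p_F}-\sqrt{p_G})^2$, and define

$$V_\rho(G,K)=\inf\{\Psi(F,K):mH^2(F,G)\le\rho\},\qquad \operatorname{err}(k)=k/\ell+\ell^8.$$

A converse cannot hold for every individual subset, because a procedure may favor one named in advance. We therefore evaluate competitors on a uniformly random subset with a given histogram.

**Theorem 4.1** (Achievability and converse). *Let $m$ exceed a universal constant, and let $G$ be supported on $[-\ell,\ell]$.*

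*(a) Suppose the effects are fixed with $G_\theta=G$, or are drawn independently from $G$. With probability at least $1-2/m$,*

$$L(S)\ge V_{\ell^6}(G,K(S))-\operatorname{err}(|S|)\qquad\text{for all }S.$$

*(b) Let $L'$ be valid at level $\alpha$, possibly designed with knowledge of $G$. Let $K=K(X)\le N$ be an integer histogram, and draw $S$ uniformly among the subsets with this histogram. For every $F$ with $mH^2(F,G)\le\rho$,*

$$\mathbb P_G\{L'(S)>\Psi(F,K)+\operatorname{err}(|S|)\}\le\alpha+\sqrt\rho+1/m.$$

*For deterministic $K$, the same probability bound holds for the event that $K\le N$ and $L'(S)>V_\rho(G,K)+\operatorname{err}(|S|)$.*

Appendix B gives the proof. The converse rests on a coupling. Generate each effect from its posterior using an independent uniform variable, and report the tests with the smallest uniforms in each cell. To anyone who sees only the data, this subset is uniformly random. Its true total is nevertheless at most the shortfall, up to the error term, and a valid bound must lie below that total.

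The gap between the two radii can be exchanged for a change in subset size. This gives a comparison that does not mention $V$.

**Corollary 4.2** (Comparison with any procedure). *Let $m,G,L'$ be as in Theorem 4.1. Fix an integer histogram $K$ of total size at least $\ell^{16}$. When $K\le N$, draw $S'$ uniformly among the subsets with histogram $\lfloor K/\ell^7\rfloor$. With $\mathbb P_G$-probability at least $1-\alpha-o(1)$, every $S$ with histogram $K$ satisfies*

$$L(S)\ge\ell^7L'(S')-5|S|/\ell.$$

## 5. Sharp Rates for Bounded Effects

Let $q$ be the least positive integer with $q^q\ge m$, so that $q\sim\log m/\log\log m$. Define

$$w(k)=\min\left\{(m/k)^{1/q},\ \sqrt{q+\log_+(m/k^2)}\right\}.$$

The bound $B$ below is not supplied to Algorithm 1, and all procedures must remain valid on $\mathbb R^m$.

**Theorem 5.1** (Optimal slack at every size). *Fix $B\ge1$.*

*(a) There is $C=C(B)$ such that, for large $m$ and every $\theta\in[-B,B]^m$, with probability at least $1-3/m$,*

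$$\theta(S)-L(S)\le C|S|\,w(|S|)\qquad\text{for all nonempty }S.$$

*(b) Fix $\gamma>0$ and a distribution $G$ on $[-B,B]$ that dominates a positive multiple of Lebesgue measure on some interval. There is $c>0$ such that, for large $m$, every $1\le k\le m/2$ and every $L'$ valid at level $\alpha$,*

$$\mathbb P_G\Big\{\max_{|S|=k}\,[\theta(S)-L'(S)]\ge ck\,w(k)\Big\}\ge1-\alpha-\gamma.$$

With cardinality limit $k$, the SubsetMaxT critical value has order $\sqrt{k\log(em/k)}$. The orders of the worst-case slack per test therefore compare as follows.

| Subset size | SubsetMaxT and Bonferroni | Optimal |
|---|---|---|
| $me^{-q}\le k\le m/2$ | $\sqrt{\log(em/k)}$ | $1$ |
| $m^{1-\beta}$, $0<\beta\le1/2$ | $\sqrt{\log m}$ | $(\log m/\log\log m)^\beta$ |
| $m^{1-\beta}$, $1/2<\beta\le1$ | $\sqrt{\log m}$ | $\sqrt{\log m}$ |

The exponent $\beta$ appears because the data determine about $q$ moments of the effect distribution. A group of $k$ effects at $-t$ contributes $kt^q/m$ to the last of these moments. It can hide among the bounded effects until $t$ reaches order $(m/k)^{1/q}$. Appendices C and D give the two directions.

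For subsets of linear size, the bound also has the best leading constant.

**Theorem 5.2** (Distance to the oracle).

*(a) Under the assumptions of Theorem 5.1(a), with probability at least $1-3/m$,*

$$L(S)\ge\Psi(G_\theta,K(S))-Cm/q\qquad\text{for all }S.$$

*(b) There are $c>0$, distributions $G_m$ on $[-1,1]$ and histograms $K(X)\le N$ with the following property. For every $L'$ valid at level $\alpha$, a uniformly random subset with histogram $K$ satisfies $L'(S)\le\Psi(G_m,K)-cm/q$ with $\mathbb P_{G_m}$-probability at least $1-\alpha-o(1)$.*

Theorem 4.1(b) with $F=G$ shows that $\Psi(G,K)$ is a ceiling, up to $\operatorname{err}(|S|)$. The worst-case cost of remaining valid for other effect distributions thus has order $m\log\log m/\log m$. The proofs are also in Appendices C and D.

## 6. General Models

Now let $Y_i\sim P_{\eta_i}$ independently on a Polish space. Assume that the parameter lies in a compact metric space $\mathcal H$ and that $\eta\mapsto P_\eta$ is weakly continuous. The effect is $\theta_i=\vartheta(\eta_i)$, where $\vartheta$ is bounded and lower semicontinuous. Validity now refers to all of $\mathcal H^m$.

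For example, $Y_i$ may be a Gaussian sample of fixed size whose unknown mean and variance lie in compact ranges. It may also be a sample of fixed size from an arbitrary distribution on $[0,1]$, with the mean as the effect. If $\vartheta$ indicates the complement of a closed null hypothesis, $\theta(S)$ counts true discoveries.

Let $P_F=\int P_\eta\,F(d\eta)$, and let $Q_F(\cdot\mid y)$ be the posterior quantile function of the effect. For a measurable *selection profile* $s$ with values in $[0,1]$, define

$$\operatorname{ES}(G,s)=\inf_{F:\,P_F=P_G}\int\!\!\int_0^{s(y)}Q_F(u\mid y)\,du\,P_G(dy).$$

**Theorem 6.1** (First-order optimum). *There is a procedure $L^\circ$, valid at level $2m^{-3}$ and depending on neither $G$ nor $s$, with the following properties.*

*(a) Suppose the empirical distributions of the $\eta_i$ converge weakly to $G$. Almost surely, for every $s$ and every sequence of subsets with $m^{-1}\sum_{i\in S_m}\delta_{Y_i}\Rightarrow sP_G$,*

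$$\liminf_m L^\circ(S_m)/m\ge\operatorname{ES}(G,s).$$

*(b) Draw the $\eta_i$ independently from $G$, and include each $i$ in $S_m$ independently with probability $s(Y_i)$. For any procedures $L'$ valid at level $\alpha$ and any $\varepsilon>0$,*

$$\limsup_m\mathbb P\{L'(S_m)/m>\operatorname{ES}(G,s)+\varepsilon\}\le\alpha.$$

The proof is in Appendix E. A single procedure is thus optimal at every profile and every effect distribution. We make no computational claim for $L^\circ$.

For comparison, take unit-variance Gaussian tests with bounded effects, and write $Z=X-\theta$ and $\bar s=\mathbb Es(X)>0$. The unconstrained SubsetMaxT bound, divided by $m$, tends to

$$\mathbb E[Xs(X)]-c_*\sqrt{\bar s},\qquad c_*=\max_z\frac{\phi(z)}{\sqrt{1-\Phi(z)}}\approx0.636.$$

The optimum is $\mathbb E[Xs(X)]-\mathbb E[Z\zeta]$, where $\zeta$ indicates the lowest posterior fraction $s(X)$. We have $\mathbb E[Z\zeta]\le\phi(\Phi^{-1}(\bar s))\le c_*\sqrt{\bar s}$. Equality throughout requires $\zeta=\mathbf 1\{Z>z_*\}$ for a maximizer $z_*$. At every other profile, SubsetMaxT loses an amount linear in $m$.

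## Impact Statement

This work is theoretical. Its guarantees require independent tests and a correctly specified noise model, and both should be checked before the bounds inform decisions.

## A. Proof of Proposition 3.1

Let $M$ be a sum of independent Bernoulli variables with mean $\mu$. The Chernoff bounds give $\mu-\sqrt{2\mu x}\le M\le\mu+\sqrt{2\mu x}+x$ with probability at least $1-2e^{-x}$. Taking $x=8\ell$ yields

$$\mathbb P\{|\sqrt M-\sqrt\mu|>T\}\le2m^{-8}.\tag{2}$$

The event $E_0=\{\max_i|X_i-\theta_i|\le T-1\}$ fails with probability at most $2m^{-7/2}$, since $T-1\ge3\sqrt\ell$. On $E_0$, each test in cell $y$ has its effect in $[y-T,y+T]$. Hence

$$\theta(S)=\sum_y\left[K_y(S)(y+T)-\int_{y-T}^{y+T}\#\{i\in S:X_i\in I_y,\ \theta_i\le a\}\,da\right].\tag{3}$$

First suppose every $\theta_i$ lies in $m^{-2}\mathbb Z$. The count $N(y,a)=\#\{i:X_i\in I_y,\theta_i\le a\}$ has mean $mP_{G_\theta}(y,a)$, and both change with $a$ only at the effects. At most $m(2T/h+1)\le23m^2$ values of $y$ lie within $T$ of an effect. By (2), outside an event of probability $46m^{-5}$,

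$$\Big|\sqrt{N(y,a)}-\sqrt{mP_{G_\theta}(y,a)}\Big|\le T$$

for these $y$ and all $a$. On $E_0$, every other cell is empty and has expected count at most one. Thus $G_\theta$ is plausible. Moreover,

$$N(y,a)\le(1+\ell^{-2})mP_{G_\theta}(y,a)+32\ell^3.$$

The count in (3) is at most $\min\{K_y(S),N(y,a)\}$, so $L(S)\le\theta(S)$ for all $S$.

For general $\theta$, round each coordinate down to the grid. This can only decrease subset sums, and it changes the law of $X$ by at most $m^{-3/2}/2$ in total variation. Finally, $2m^{-7/2}+46m^{-5}+m^{-3/2}/2\le1/m$ for $m\ge4$. $\square$

## B. Proofs of Theorem 4.1 and Corollary 4.2

From now on $m$ is large. Put $\tau=m^{-8}$. Let $f$ be the convolution of $\phi$ with a measure of mass at most one. Splitting its derivative at $|x-\theta|=T$ gives $|f'|\le Tf+T\phi(T)$. Therefore

$$\log(f+\tau)\text{ is }T\text{-Lipschitz}.\tag{4}$$

**Lemma B.1** (Cells control Hellinger distance). *Let $F,G$ be supported on $[-2\ell,2\ell]$. If $|\sqrt{P_F(y)}-\sqrt{P_G(y)}|\le2T/\sqrt m$ for all $|y|\le4\ell$, then $mH^2(F,G)\le\ell^6$.*

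*Proof.* Cover $[-3\ell,3\ell]$ by blocks of consecutive cells, each of length between $1/T$ and $2/T$. Fix a block $J$, and write $\|\cdot\|$ for the supremum on $J$. Put $\Delta=p_F-p_G$ and $A=\|p_F+p_G+2\tau\|$. By (4), $p_F+p_G+2\tau\ge e^{-2}A$ on $J$. By hypothesis, the average of $\Delta$ over each cell has absolute value at most

$$u=2T\sqrt{2A/(mh)}.$$

Let $r=\lceil\ell\rceil$. Fourier inversion gives $|\phi^{(r)}|\le\sqrt{r!/(2\pi)}$. Hence a Taylor polynomial $R$ of degree $r-1$ satisfies $\|\Delta-R\|\le(2/T)^r\le\tau$.

Markov's polynomial inequality gives $\|R'\|\le2r^2T\|R\|$. On one cell, $R$ therefore varies by at most $2r^2Th\|R\|\le\|R\|/2$. Averaging over a cell where $|R|$ is maximal shows that $\|R\|\le2(u+\tau)$. Thus $\|\Delta\|\le2u+3\tau$, and on $J$,

$$(\sqrt{p_F}-\sqrt{p_G})^2\le\frac{3\Delta^2}{p_F+p_G+2\tau}+\tau=O(\ell^4/m).$$

Integrating over $[-3\ell,3\ell]$ gives $O(\ell^5/m)$. The complement contributes at most $4e^{-\ell^2/2}$. $\square$

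*Proof of Theorem 4.1(a).* In both sampling models, $N_y$ is a Bernoulli sum with mean $mP_G(y)$. By Proposition 3.1 and (2), with probability at least $1-2/m$ the program is feasible, $E_0$ holds, and $|\sqrt{N_y}-\sqrt{mP_G(y)}|\le T$ for $|y|\le4\ell$.

On this event, every plausible $F$ satisfies the hypotheses of Lemma B.1, and $O(\ell^4)$ cells are occupied. Apply

$$\min\{K,(1+\varepsilon)x+d\}\le\min\{K,x\}+\varepsilon K+d$$

in each occupied cell. The objective of the program at $F$ is then at least

$$\Psi(F,K(S))-2T\big(|S|\ell^{-2}+O(\ell^7)\big)\ge V_{\ell^6}(G,K(S))-\operatorname{err}(|S|).\qquad\square$$

*Proof of Theorem 4.1(b).* We first work under $F$. Draw $X_i\sim p_F$ and independent uniforms $U_i$. Let $\theta_i$ be the $U_i$-quantile of the posterior given $X_i$, so that $(\theta,X)$ has law $\mathbb P_F$. In each cell, put into $S$ the $K_y(X)$ tests with the smallest $U_i$. Given $X$ and the internal randomness of $L'$, this subset has the required uniform law.

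Define $u_y(a)=\inf_{x\in I_y}\mathbb P_F(\theta\le a\mid X=x)$. We claim that

$$mP_F(y)u_y(a)\ge(1-\ell^{-2})mP_F(y,a)-1.\tag{5}$$

This is trivial if $P_F(y,a)\le1/m$. Otherwise, apply (4) to $p_F$ and to $p_F^a(x)=\int_{(-\infty,a]}\phi(x-\theta)F(d\theta)$. For $x\in I_y$,

$$p_F^a(x)\ge(e^{-Th}-m^{-7})P_F(y,a)/h,\qquad p_F(x)\le e^{Th}(1+m^{-7})P_F(y)/h.$$

Their ratio proves (5), since $Th=4\ell^{-5/2}$.

Let $M(y,u)=\#\{i:X_i\in I_y,U_i\le u\}$. Apply (2) for $|y|\le2\ell$ and $u\in\{0,1/m,\ldots,1\}$. By monotonicity in $u$, outside an event of probability $m^{-6}$,

$$M(y,u)\ge(1-\ell^{-2})mP_F(y)u-16\ell^3-1$$

for all these $y$ and all $u\in[0,1]$. In cell $y$, the inequality $U_i\le u_y(a)$ implies $\theta_i\le a$. The count in (3) is therefore at least

$$\min\{K_y,M(y,u_y(a))\}\ge\min\{K_y,mP_F(y,a)\}-2\ell^{-2}K_y-18\ell^3.$$

Let $E_1$ be the event that all occupied cells have $|y|\le2\ell$. On $E_0\cap E_1$ and the preceding event, (3) gives $\theta(S)\le\Psi(F,K)+\operatorname{err}(|S|)$. Validity of $L'$ now implies

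$$\mathbb P_F\big(E_1\cap\{L'(S)>\Psi(F,K)+\operatorname{err}(|S|)\}\big)\le\alpha+m^{-3}.$$

This event depends only on $X$ and on auxiliary randomness. The laws of $X$ under $F$ and $G$ are within $\sqrt{mH^2(F,G)}\le\sqrt\rho$ in total variation. Also $\mathbb P_G(E_1^c)\le2m^{-7/2}$. This proves the first assertion.

For deterministic $K$, use the histogram $K\mathbf 1\{K\le N\}$ and let $\Psi(F,K)$ decrease to its infimum. $\square$

*Proof of Corollary 4.2.* Let $\lambda=\ell^{-7}$ and $F_\lambda=(1-\lambda)G+\lambda F$. Convexity gives $H^2(F_\lambda,G)\le\lambda H^2(F,G)$, and (1) gives $\Psi(F_\lambda,\lambda K)\le\lambda\Psi(F,K)$. Hence

$$V_{1/\ell}(G,\lambda K)\le\lambda V_{\ell^6}(G,K).$$

We may assume $K$ is supported on $|y|\le2\ell$, since otherwise $K\le N$ has probability $o(1)$. The slope of $\Psi$ in $K_y$ lies in $[y-T,y+T]$, so rounding $\lambda K$ costs $O(\ell^5)$. The two parts of Theorem 4.1 give, with the stated probability,

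$$\ell^7L'(S')\le V_{\ell^6}(G,K)+|S|/\ell+2\ell^{15}\le L(S)+2|S|/\ell+3\ell^{15}.$$

The claim follows from $|S|\ge\ell^{16}$. $\square$

## C. Proofs of Theorems 5.1(a) and 5.2(a)

Constants in this section may depend on $B$. Work on $E_0$ and the event of Theorem 4.1(a), with $G=G_\theta$. Occupied cells have $|y|\le B+T$, so their integration ranges lie in $[-D,D]$, where $D=B+2T$.

**Truncation.** Suppose $mH^2(F,G)\le\ell^6$. Then

$$F(|\theta|>D)\le2\mathbb P_F(|X|>D)\le2\Big(\sqrt{\mathbb P_G(|X|>D)}+H(F,G)\Big)^2=O(\ell^6/m).$$

Clipping $F$ to $[-D,D]$ therefore changes $\Psi$ by $O(\ell^7)$ and leaves $mH^2(F,G)\le\ell^7$. It suffices to bound $\Psi(F,K)$ for such clipped distributions. Put $\delta=\ell^7/m$.

**Moments.** Write $M_j(F)=\int\theta^j\,dF$. The Hermite polynomial $\mathrm{He}_j$ satisfies $\mathbb E_\theta\mathrm{He}_j(X)=\theta^j$ and

$$\mathbb E_\theta\mathrm{He}_j(X)^2=\sum_{l=0}^j\binom jl^2l!\,\theta^{2(j-l)}\le(|\theta|+\sqrt j)^{2j}.$$

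By Cauchy–Schwarz,

$$|M_j(F)-M_j(G)|^2\le2\delta\int(|\theta|+\sqrt j)^{2j}\,d(F+G).\tag{6}$$

*Proof of Theorem 5.1(a).* Let $k=|S|$. The definition of $q$ gives $m\le q^q\le eqm$, so $m^{1/q}\asymp q$.

If $k\le m^{1/4}$, then $w(k)\ge c\sqrt\ell$. The bound $L(S)\ge\sum_yK_y(S)(y-T)$ gives slack at most $2Tk$, as required.

Suppose $k>m^{1/4}$. For even $j\ge q$, insert $M_{2j}(F)\le D^jM_j(F)$ into (6):

$$M_j(F)\le B^j+C^j\sqrt\delta\Big(j^{j/2}+\sqrt{D^jM_j(F)}\Big).$$

Solving this inequality and using $\ell^7\le2^j$ gives

$$mM_j(F)\le C^j\big(m+\sqrt m\,j^{j/2}+\ell^{j/2}\big).\tag{7}$$

Suppose $y+T\ge-t$ on the support of $K$. In (1), bound the minimum by $K_y$ above $-t$ and by $mP_F(y,a)$ below it. This gives

$$\Psi(F,K)\ge-tk-m\int(-\theta-t)_+\,dF.\tag{8}$$

The integral is at most $M_j(F)t^{1-j}$. Taking $t=\max\{B,(mM_j(F)/k)^{1/j}\}$ and applying (7), we obtain

$$-\Psi(F,K)/k\le C\Big[(m/k)^{1/j}+(\sqrt m/k)^{1/j}\sqrt j+\sqrt\ell\,k^{-1/j}\Big].$$

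We make two choices of $j$.

- Take the even $j\in\{q,q+1\}$. Then $j^j\le C^jm$ and $\ell\le j^2$, so all three terms are $O((m/k)^{1/q})$.
- Take the least even $j\ge q+\log_+(m/k^2)$. Then $(\sqrt m/k)^{1/j}\le\sqrt e$ and $m^{1/(2j)}\le\sqrt q$. Also $\sqrt\ell\,k^{-1/j}\le\sqrt\ell\,e^{-\ell/(4j)}\le C\sqrt j$. All three terms are $O(\sqrt j)$.

Thus $\Psi(F,K)\ge-Ckw(k)$. The truncation error, $\operatorname{err}(k)$ and $|\theta(S)|$ are all $O(k)$, and $w(k)\ge1$. Theorem 4.1(a) completes the proof. $\square$

*Proof of Theorem 5.2(a).* We first show that the Wasserstein distance satisfies $W_1(F,G)\le C/q$. Let $r$ be the least even integer with $r\ge q/2$. For $j\le r$, (6) gives

$$|M_j(F)-M_j(G)|\le2\sqrt\delta\,(D+\sqrt r)^r=m^{-1/4+o(1)}.$$

In particular, $M_r(F)\le2B^r$.

Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Jackson's theorem gives a polynomial $R$ of degree at most $r$ within $C/r$ of $\psi$ on $[-4B,4B]$. A polynomial of degree $r$ bounded by one on $[-1,1]$ has coefficients bounded by $3^r$, and its absolute value is at most $(2|x|)^r$ outside that interval. Consequently, $R$ has coefficients $O(3^r)$ and

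$$|\psi(\theta)-R(\theta)|\le C/r+C(\theta/(2B))^r\qquad\text{for all }\theta.$$

It follows that $\int\psi\,d(F-G)\le C/r+C2^{-r}+Cr3^rm^{-1/5}=O(1/q)$, which proves the Wasserstein bound.

Let $\Delta$ be the distribution function of $F$ minus that of $G$, so that $\int|\Delta|=W_1(F,G)$. By (1),

$$\Psi(G,K)-\Psi(F,K)\le m\int_{-D}^D\sum_y\big(P_F(y,a)-P_G(y,a)\big)_+\,da.$$

For $a<-B$, the sum is at most $|\Delta(a)|$. For $a>B$, it is at most the total variation distance between $p_F$ and $p_G$, hence at most $\sqrt\delta$.

For $|a|\le B$, put $g_y(u)=\mathbb P_u(X\in I_y)$ and integrate by parts:

$$P_F(y,a)-P_G(y,a)=g_y(a)\Delta(a)-\int_{-\infty}^ag_y'(u)\Delta(u)\,du.$$

Since $\sum_yg_y=1$ and $\sum_y|g_y'|\le\int|\phi'|\le1$, the sum is at most $|\Delta(a)|+W_1(F,G)$. Altogether,

$$\Psi(G,K)-\Psi(F,K)\le m\big[(1+2B)W_1(F,G)+D\sqrt\delta\big]=O(m/q).$$

Both $\operatorname{err}(m)$ and the truncation error are $O(m/q)$, so Theorem 4.1(a) gives the result. $\square$

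## D. Proofs of Theorems 5.1(b) and 5.2(b)

Suppose $F$ and $G$ have compact support and $p_G\ge c\phi$. Expanding $p_F/\phi$ and $p_G/\phi$ in Hermite polynomials gives

$$H^2(F,G)\le\int\frac{(p_F-p_G)^2}{p_G}\le\frac1c\sum_{j\ge1}\frac{(M_j(F)-M_j(G))^2}{j!}.\tag{9}$$

*Proof of Theorem 5.1(b).* Translate the effects and data, enlarging $B$ if necessary, so that $G$ dominates $c_0$ times Lebesgue measure on $[-b,b]$ with $b\le1/4$. Then $p_G\ge2bc_0e^{-b^2/2}\phi$. Set $t=bw(k)/4$.

**Case $t\ge2B$.** Let $\varepsilon=Ak/m$, where $A>1$ satisfies $A/(A-1)^2\le\gamma/2$. The definition of $w$ gives

$$\varepsilon t^q\le A(b/4)^q.\tag{10}$$

Using the Legendre polynomials $\mathsf P_j$, define

$$\kappa(u)=\frac1{2b}\sum_{j<q}(2j+1)\mathsf P_j(-t/b)\,\mathsf P_j(u/b),\qquad|u|\le b.$$

Then $\int_{-b}^b\kappa R=R(-t)$ for every polynomial $R$ of degree below $q$. Also $|\kappa|\le q^2(2t/b)^q/(2b)$, so (10) gives $\varepsilon|\kappa|\le c_0$ for large $m$. Therefore

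$$F=G+\varepsilon\big(\delta_{-t}-\kappa(u)\,du\big)$$

is a probability measure. Its moments below order $q$ agree with those of $G$, and its $j$th moment differs by at most $\varepsilon t^j+b^j$. By (9),

$$H^2(F,G)\le C\sum_{j\ge q}\frac{\varepsilon^2t^{2j}+b^{2j}}{j!}.$$

For $0<z\le q$, we have $\sum_{j\ge q}z^j/j!\le(ez/q)^q\le(ez)^q/m$. The terms involving $b$ thus sum to $o(1/m)$. If $t^2\le q$, the same holds for the terms involving $t$, by (10).

If $t^2>q$, put $v=\log_+(m/k^2)$. Since $t^2\le(q+v)/4$, we get $v>3q$ and $t^2\le v/3$. The terms involving $t$ then sum to at most

$$\varepsilon^2e^{t^2}=A^2e^{t^2-v}/m\le A^2e^{-2q}/m.$$

Hence $mH^2(F,G)\to0$, uniformly in $k$.

Under $F$, Chebyshev's inequality shows that at least $k$ effects equal $-t$ with probability at least $1-\gamma/2$. Validity forces $\min_{|S|=k}L'(S)\le-kt$ with probability at least $1-\alpha-\gamma/2$. This event does not involve the effects, so its probability under $G$ differs by $o(1)$. Under $G$, it implies slack at least $k(t-B)\ge kt/2$.

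**Case $t<2B$.** Now $w(k)$ is bounded. Given $X$, draw a second vector $\theta'$ from the posterior under $G$, independently of everything else. The differences $d_i=\theta_i-\theta_i'$ are i.i.d., bounded, symmetric and nondegenerate. Their $\lfloor m/2\rfloor$ largest values sum to $m(\mathbb E(d_1)_++o_{\mathbb P}(1))$. With probability tending to one, the $k$ largest therefore average at least $\mathbb E(d_1)_+>0$ for every $k\le m/2$.

The pair $(\theta',X)$ also has law $\mathbb P_G$, so $L'\le\theta'$ on all subsets with probability at least $1-\alpha$. On both events, the indices of the $k$ largest differences have slack at least $k\,\mathbb E(d_1)_+$. $\square$

*Proof of Theorem 5.2(b).* We use Lemma 1 of Cai & Low (2011), together with Bernstein's bound for polynomial approximation of $|x|$. For each even $r$, there are symmetric distributions $F,G$ on $[-1,1]$ whose first $r$ moments agree and for which $\int|\theta|\,d(F-G)\ge c/r$.

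Take $r=2q$ and $G_m=G$. Symmetry gives $p_G\ge e^{-1/2}\phi$. Since $(2q)!\ge m^{2-o(1)}$, (9) gives $mH^2(F,G)\to0$.

Set $K_y^0=mP_F(y,0)$ for $|y|\le T-1$, and $K^0_y=0$ otherwise. Direct evaluation of (1) gives

$$\Psi(F,K^0)=-m\int(-\theta)_+\,dF+o(1).$$

Let $K_y=\min\{N_y,\lfloor K_y^0\rfloor\}$. Under $G$,

$$\sum_y|K_y-K_y^0|\le\sum_{|y|\le T-1}\big(1+|N_y-mP_F(y)|\big)=O_{\mathbb P}(\sqrt m\,\ell^4).$$

On these cells $\Psi$ is $2T$-Lipschitz in each count, so $\Psi(F,K)=\Psi(F,K^0)+o_{\mathbb P}(m/q)$. Meanwhile, (8) with $t=0$ gives $\Psi(G,K)\ge-m\int(-\theta)_+\,dG$. By symmetry of $F$ and $G$,

$$\Psi(G,K)-\Psi(F,K)\ge\frac{cm}{4q}-o_{\mathbb P}(m/q).$$

Apply Theorem 4.1(b), noting that $\operatorname{err}(m)=o(m/q)$. $\square$

## E. Proof of Theorem 6.1

**Construction.** Choose Lipschitz functions $f_1,f_2,\ldots$ of $(\eta,y)$, with values in $[0,1]$, whose integrals determine probability measures. Each $\bar f_j(\eta)=\int f_j(\eta,y)P_\eta(dy)$ is continuous. Define the compact set

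$$\mathcal C_m=\Big\{\eta'\in\mathcal H^m:\Big|\sum_i\big[f_j(\eta_i',Y_i)-\bar f_j(\eta_i')\big]\Big|\le\sqrt{2m\log m}\text{ for all }j\le m\Big\}.$$

Let $L^\circ(S)=\min_{\eta'\in\mathcal C_m}\sum_{i\in S}\vartheta(\eta_i')$, with value $-\infty$ if the set is empty. By Hoeffding's inequality, $\mathcal C_m$ contains the true vector with probability at least $1-2m^{-3}$. This proves validity.

*Proof of (a).* By Hoeffding's inequality and Borel–Cantelli, almost surely $\mathcal C_m$ is eventually nonempty and the empirical distribution of the $Y_i$ converges to $P_G$. Fix such an outcome and a sequence $S_m$ as in the statement.

Choose a minimizer $\eta'$ for each $m$. The empirical laws of $(\eta_i',Y_i,\mathbf 1\{i\in S_m\})$ are tight. Pass to a subsequence that attains the lower limit and along which these laws converge, say to the law of $(\eta',Y,\zeta)$.

The constraints give $\mathbb Ef_j(\eta',Y)=\mathbb E\bar f_j(\eta')$ for every $j$. Thus $(\eta',Y)$ has law $F(d\eta)P_\eta(dy)$, where $F$ is the law of $\eta'$. The marginal of $Y$ gives $P_F=P_G$, and the assumed profile gives $\mathbb E[\zeta\mid Y]=s(Y)$.

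Among events of a given probability, the lower tail minimizes the integral of a random variable. Hence

$$\mathbb E[\zeta\vartheta(\eta')\mid Y]\ge\int_0^{s(Y)}Q_F(u\mid Y)\,du.$$

Lower semicontinuity now yields $\liminf L^\circ(S_m)/m\ge\mathbb E[\zeta\vartheta(\eta')]\ge\operatorname{ES}(G,s)$. $\square$

*Proof of (b).* Choose $F$ with $P_F=P_G$ that attains the infimum defining $\operatorname{ES}(G,s)$ to within $\varepsilon/2$. Draw $Y_i\sim P_F$ and independent uniforms $U_i$. Set

$$\theta_i'=Q_F(U_i\mid Y_i),\qquad S_m=\{i:U_i\le s(Y_i)\}.$$

The pair $(Y,S_m)$ has the law in the statement. The pair $(\theta',Y)$ has the law of the effects and data under $F$. Therefore $L'(S_m)\le\theta'(S_m)$ with probability at least $1-\alpha$. By the law of large numbers, $\theta'(S_m)/m$ converges to a limit no larger than $\operatorname{ES}(G,s)+\varepsilon/2$. $\square$
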